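# A Short Proof of Uniqueness of the Stable Actuator-sensor Pair for Symmetric, Stable Systems with Small Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of choosing an actuator and a sensor of prescribed norms so as to minimize a time-averaged linear-quadratic-Gaussian (LQG) cost. X. Chen derived a double bracket gradient flow for this problem. He stated that the flow has exactly one stable equilibrium if the system matrix is symmetric negative definite with distinct eigenvalues and the two gains are small. His argument classifies all equilibria and then appeals to Hessian computations that are only sketched. We give a short and complete proof that needs no classification: in the zero-gain limit, one of two explicit curves shows that any competing equilibrium is unstable. Only the largest eigenvalue has to be simple. For the same class of matrices, a separate argument shows that Chen's pair is a global minimizer for all positive gains.

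## I. Introduction

The best performance that feedback can achieve depends on where a system is actuated and where it is observed. Consider the system

$$
\begin{cases}
dx_t = Ax_t\,dt+\sqrt{\epsilon}\,b\,u(t)\,dt+dw_t,\\
dy_t=\sqrt{\delta}\,c^\top x_t\,dt+d\nu_t,
\end{cases}\tag{1}
$$

where $b,c\in\mathbb R^n$ are unit vectors, $\epsilon$ and $\delta$ are the *gains*, and $w_t,\nu_t$ are independent standard Wiener processes. Let $\Phi$ be the least value of

$$
\lim_{T\to\infty}\mathbb E\Big(\frac1T\int_0^T(x^\top x+u^2)\,dt\Big)
$$

attainable by output feedback. The design problem is to minimize $\Phi$ over $(b,c)$.

Chen [1] gave two theorems on this problem. The first identifies the gradient flow of $\Phi$. The second concerns a symmetric negative definite $A$ with distinct eigenvalues. It says that the rescaled flow at $\epsilon=\delta=0$ has a single stable equilibrium, at which $b$ and $c$ lie along the slowest mode of $A$. A corollary extends this to small gains. We prove all three statements, keeping their numbering and using no result of [1].

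*Literature review.* Double bracket flows go back to Brockett [2]. Belabbas [3] applied them to the design of a sensor alone, and treated small gains by perturbation from zero gain. Both [1] and this paper use that strategy. Yang, Li, Shi and Chen [4] derived gradients and first-order conditions for more general joint design problems.

The only earlier argument we know for the uniqueness theorem is the one in [1]. It shows that at an equilibrium the supports of $b$ and $c$ in the eigenbasis are disjoint or equal, and handles the two cases separately. In the second case it introduces a group of sign changes and solves for each orbit by inverting a Cauchy matrix. Its last step, determining the sign of the Hessian at all these points, is announced without the computation.

We keep the potential function of [1], written as a quadratic form in the entrywise product of $b$ and $c$. Testing a quadratic form by moving weight onto one coordinate is an old idea; see Motzkin and Straus [5]. Second-order conditions under entrywise parametrizations are studied in [6], [7]. No theorem from these works is needed here.

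*Contribution and organization.* Section II recalls standard facts. Section III derives the gradient flow briefly by combining two known devices. The main simplification is in Section IV-B. There, one scalar expansion, applied at the slowest mode present in $b$ or $c$, replaces both the classification and the Hessians at the competing equilibria. Section IV-C passes to small gains. Section IV-D is a supplement on arbitrary gains and is not used in the other proofs.

## II. Preliminaries and problem statement

### A. The LQG cost

Let $n\ge2$, and write $\langle Y,Z\rangle:=\operatorname{tr}(Y^\top Z)$. The matrices $B:=bb^\top$ and $C:=cc^\top$ lie in the compact manifold $X$ of rank-one orthogonal projectors. Call $(B,C)\in X^2$ *admissible* if (1) is stabilizable and detectable. Admissible pairs form an open set. If $A$ is Hurwitz, every pair is admissible for all $\epsilon,\delta\ge0$.

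We use the following classical facts [8], [9]. For an admissible pair, the Riccati equations

$$
\begin{cases}
A^\top K+KA-\epsilon KBK+I=0,\\
A\Sigma+\Sigma A^\top-\delta\Sigma C\Sigma+I=0
\end{cases}\tag{2}
$$

have unique positive semidefinite solutions. These are also the only symmetric solutions for which $A-\epsilon BK$ and $A-\delta\Sigma C$ are Hurwitz. The optimal cost is $\operatorname{tr}(K+\epsilon KBK\Sigma)$, that is,

$$
\Phi(B,C)=\operatorname{tr}(A^\top K\Sigma+\Sigma KA+K+\Sigma).\tag{3}
$$

The derivative of the first equation of (2) with respect to $K$ is the invertible Lyapunov operator

$$
L(Y):=(A-\epsilon BK)^\top Y+Y(A-\epsilon BK).
$$

The Hurwitz property is open, so the implicit function theorem shows that $K$ is smooth in $(B,\epsilon)$. Likewise, $\Sigma$ is smooth in $(C,\delta)$.

### B. Stability

Call an equilibrium *linearly unstable* if its linearization has an eigenvalue with positive real part. Such an equilibrium is not Lyapunov stable, whereas an equilibrium with a Hurwitz linearization is exponentially stable [10, Ch. 4].

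For a flow $\dot p=\nabla F(p)$, the linearization at an equilibrium is the Hessian of $F$. To prove linear instability, it therefore suffices to find one curve through the equilibrium along which $F$ has a positive second derivative.

## III. The double bracket gradient flow

### A. The normal metric

Let $\operatorname{ad}_BY:=[B,Y]=BY-YB$, and let $\mathfrak{so}(n)$ be the space of skew-symmetric matrices. Then $T_BX=\operatorname{ad}_B\mathfrak{so}(n)$. The *normal metric* assigns to $\operatorname{ad}_B\Omega$ the squared length $\langle\Omega,\Omega\rangle$, where $\Omega\in\mathfrak{so}(n)$ is chosen orthogonal to the kernel of $\operatorname{ad}_B$. We give $X^2$ the product metric. The next fact is known [11], and we include its proof.

**Lemma 1.** *The normal metric on $T_BX$ equals $\langle\cdot,\cdot\rangle$. For symmetric $Y$, the orthogonal projection of $Y$ onto $T_BX$ is $[B,[B,Y]]$.*

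*Proof.* The operator $\operatorname{ad}_B$ is self-adjoint on $\mathbb R^{n\times n}$, and $B^2=B$ gives $\operatorname{ad}_B^3=\operatorname{ad}_B$. Its eigenvalues thus lie in $\{0,\pm1\}$. Hence it is isometric on the orthogonal complement of its kernel, and $\operatorname{ad}_B^2$ is the orthogonal projection onto its range. Since $\operatorname{ad}_B$ exchanges symmetric and skew-symmetric matrices, the symmetric matrices in its range form $T_BX$. ∎

### B. The flow

**Theorem 1** (Chen). *Let $A$ be arbitrary and $\epsilon,\delta>0$. On the admissible pairs, the negative gradient of $\Phi$ in the normal metric is $\epsilon\delta$ times the vector field*

$$
\begin{cases}
\dot B=[B,[B,KMK]],\\
\dot C=[C,[C,\Sigma N\Sigma]],
\end{cases}\tag{4}
$$

*where $M$ and $N$ solve*

$$
\begin{cases}
(A-\epsilon BK)M+M(A-\epsilon BK)^\top+\Sigma C\Sigma=0,\\
(A-\delta\Sigma C)^\top N+N(A-\delta\Sigma C)+KBK=0.
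\end{cases}\tag{5}
$$

*Proof.* We use the standard adjoint argument, as in [4]. Vary $B$ and denote derivatives by primes. Equation (2) gives $L(K')=\epsilon KB'K$, and (5) says that $L^*(M)=-\Sigma C\Sigma$. By (3) and (2),

$$
\begin{aligned}
\Phi'&=\langle A\Sigma+\Sigma A^\top+I,K'\rangle=\delta\langle\Sigma C\Sigma,K'\rangle\\
&=-\delta\langle M,L(K')\rangle=-\epsilon\delta\langle KMK,B'\rangle .
\end{aligned}
$$

Lemma 1 gives the first line of (4). The second follows from the symmetry $(A,B,\epsilon,K,M)\leftrightarrow(A^\top,C,\delta,\Sigma,N)$, which preserves (2), (3) and (5). ∎

When $A$ is Hurwitz, the rescaled field (4) is defined and jointly smooth for all $(B,C)\in X^2$ and $\epsilon,\delta\ge0$.

## IV. Analysis of the flow for symmetric, stable systems

Throughout this section we assume that

$$
A=A^\top\ \text{ has eigenvalues }\ 0>\lambda_1>\lambda_2\ge\dots\ge\lambda_n.\tag{H}
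$$

Let $v_1$ be a unit eigenvector for $\lambda_1$, and set

$$
p^*:=(v_1v_1^\top,\;v_1v_1^\top).
$$

Equations (2)–(5) are preserved by orthogonal changes of coordinates. We may therefore take $A=-\operatorname{diag}(a_1,\dots,a_n)$ with $a_i:=-\lambda_i$, and $v_1=e_1$.

### A. The potential at zero gains

Let $\epsilon=\delta=0$. Then $K=\Sigma=\operatorname{diag}(1/(2a_i))$. Solving (5) entry by entry gives $(KMK)_{ij}=Q_{ij}C_{ij}$ and $(\Sigma N\Sigma)_{ij}=Q_{ij}B_{ij}$, where

$$
Q_{ij}:=\frac{1}{16\,a_i^2a_j^2(a_i+a_j)}.
$$

By Lemma 1, (4) is then the ascent flow $\dot p=\nabla F(p)$ of

$$
F(B,C):=\sum_{i,j}Q_{ij}B_{ij}C_{ij}=z^\top Qz,\qquad z_i:=b_ic_i .
$$

This is the negative of the potential $\overline\Phi$ in [1]. All we need about $Q$ is that $Q_{ij}$ is a positive symmetric function of $(a_i,a_j)$ that strictly decreases in each argument.

### B. Uniqueness of the stable equilibrium

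**Theorem 2** (stated by Chen for distinct eigenvalues). *Assume (H), and let $\epsilon=\delta=0$. Then $p^*$ is an exponentially stable equilibrium of (4), and every other equilibrium is linearly unstable. In particular, $p^*$ is the only stable equilibrium.*

*Proof. Stability of $p^*$.* Use local coordinates $\xi,\zeta\in\mathbb R^{n-1}$, in which $b$ and $c$ are the normalizations of $(1,\xi_2,\dots,\xi_n)$ and $(1,\zeta_2,\dots,\zeta_n)$. Up to terms of order at least four,

$$
F=Q_{11}-\sum_{j\ge2}\big(Q_{11}(\xi_j^2+\zeta_j^2)-2Q_{1j}\xi_j\zeta_j\big).
$$

Since $0<Q_{1j}<Q_{11}$ for $j\ge2$, the point $p^*$ is critical with a negative definite Hessian.

*Instability of the other equilibria.* Let $p=(bb^\top,cc^\top)\ne p^*$ be an equilibrium. Let $k$ be the first index with $(b_k,c_k)\ne(0,0)$, and choose the signs of $b$ and $c$ so that $b_k,c_k\ge0$. Put $q:=Qz$ and $\mu:=F(p)$.

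For any index $i$, add $te_i$ to both $b$ and $c$ and normalize. Along this curve,

$$
F(t)=\frac{\mu+2q_i\sigma+Q_{ii}\sigma^2}{(1+2b_it+t^2)(1+2c_it+t^2)},\qquad \sigma:=(b_i+c_i)t+t^2 .
$$

The numerator minus $\mu$ times the denominator is

$$
2(b_i+c_i)(q_i-\mu)\,t+h_it^2+O(t^3),
$$

where

$$
h_i:=2(q_i-\mu)+Q_{ii}(b_i-c_i)^2+4b_ic_i(Q_{ii}-\mu).
$$

The linear term vanishes because $p$ is critical. Thus $F(t)=\mu+h_it^2+O(t^3)$, and it suffices to find an index $i$ with $h_i>0$.

Since $b_k+c_k>0$, the vanishing of the linear term for $i=k$ gives $q_k=\mu$. By the choice of $k$ and the Cauchy–Schwarz inequality,

$$
\mu=\sum_{j\ge k}Q_{kj}z_j\le Q_{kk}\sum_{j\ge k}|b_jc_j|\le Q_{kk}.\tag{6}
$$

Suppose first that $\mu<Q_{kk}$. As $b_k,c_k$ are nonnegative and not both zero,

$$
h_k=Q_{kk}(b_k-c_k)^2+4b_kc_k(Q_{kk}-\mu)>0 .
$$

Suppose instead that $\mu=Q_{kk}$. Equality in (6) forces the $z_j$ to be nonnegative, to sum to one, and to vanish unless $a_j=a_k$. If $k=1$, this gives $b_1c_1=1$ and hence $p=p^*$, which is excluded. So $k>1$. Then $b_1=c_1=0$ and $q_1=Q_{1k}$, and therefore

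$$
h_1=2(Q_{1k}-Q_{kk})>0 .\qquad\blacksquare
$$

**Remark 1.** The equilibria at which $b$ and $c$ have disjoint supports need not be isolated. They require no separate treatment, since they fall under the case $\mu=0<Q_{kk}$. Their linear instability is what allows the following perturbation argument to cover them.

### C. Small gains

**Corollary 1.** *Assume (H). There is an $\eta>0$, depending on $A$, such that the conclusions of Theorem 2 hold whenever $0\le\epsilon,\delta<\eta$. If in addition $\epsilon,\delta>0$, then $p^*$ is the only local minimum point of $\Phi$, and*

$$
\min_{X^2}\Phi=\Phi(p^*)=\frac{\sqrt{\lambda_1^2+\epsilon}+\sqrt{\lambda_1^2+\delta}}{\big(\sqrt{\lambda_1^2+\epsilon}-\lambda_1\big)\big(\sqrt{\lambda_1^2+\delta}-\lambda_1\big)}-\sum_{j=2}^n\frac1{2\lambda_j}.\tag{7}
$$

*Proof.* At $p^*$, and for any gains, (2) is solved by

$$
K=\operatorname{diag}\Big(\frac1{a_1+\sqrt{a_1^2+\epsilon}},\frac1{2a_2},\dots,\frac1{2a_n}\Big)
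$$

and by the same expression for $\Sigma$ with $\delta$ in place of $\epsilon$. Substitution into (3) gives the stated value of $\Phi(p^*)$. The solutions of (5) are diagonal too, so $p^*$ is an equilibrium for all gains.

The linearization at $p^*$ is Hurwitz at zero gains, and hence at small gains. By the implicit function theorem, $p^*$ has a fixed open neighborhood $U$ that contains no other equilibrium when the gains are small.

Suppose that, along a sequence of gains tending to $(0,0)$, there were equilibria outside $U$ that are not linearly unstable. By compactness, a subsequence converges to a zero-gain equilibrium outside $U$. By continuity of eigenvalues, the limit is not linearly unstable either. This contradicts Theorem 2 and proves the first assertion.

Finally, let $0<\epsilon,\delta<\eta$. By Theorem 1, a local minimum point of $\Phi$ is an equilibrium that is not linearly unstable, so it equals $p^*$. A global minimum exists because $X^2$ is compact. ∎

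### D. A supplement on arbitrary gains

The proofs of Chen's statements are now complete. We add that global optimality of $p^*$ does not require small gains.

**Proposition 1.** *Under (H), formula (7) holds for all $\epsilon,\delta>0$.*

We use three standard facts [12]:

- The square root preserves the order of positive semidefinite matrices.
- The ordered eigenvalues of a symmetric matrix are monotone in that order.
- Adding a positive semidefinite matrix of rank one raises the $i$th smallest eigenvalue at most to the former $(i+1)$st.

*Proof.* Put $G:=-2A$, $D:=G^{-1}-K$ and $\tilde D:=G^{-1}-\Sigma$. Then (3) becomes

$$
\Phi=\operatorname{tr}G^{-1}-\operatorname{tr}(DG\tilde D).\tag{8}
$$

Let $S:=(A^2+\epsilon B)^{1/2}$ and $P:=S-A>0$. Multiplying $(P+A)^2=A^2+\epsilon B$ by $P^{-1}$ on both sides shows that $K=P^{-1}$. Moreover, $P\ge G$ and $P^2\le2S^2+2A^2=G^2+2\epsilon B$.

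Let $s_i$ and $\pi_i$ be the eigenvalues of $S$ and $P$ in increasing order, and set $a_{n+1}:=\infty$. The facts above give

$$
a_i\le s_i\le a_{i+1},\qquad 2a_i\le\pi_i\le2a_{i+1}.
$$

So each of the families $[a_i,s_i]$ and $[2a_i,\pi_i]$ consists of nonoverlapping intervals. Both have total length $\ell:=\operatorname{tr}(S+A)=\operatorname{tr}(P-G)$. Sliding the intervals of the first family to the left gives

$$
\epsilon=\sum_i\int_{a_i}^{s_i}2x\,dx\ge\int_{a_1}^{a_1+\ell}2x\,dx,
$$

so $\ell\le r:=\sqrt{a_1^2+\epsilon}-a_1$. With $\rho:=r/(2a_1+r)$, the second family gives

$$
\operatorname{tr}D=\sum_i\int_{2a_i}^{\pi_i}\frac{dx}{x^2}\le\int_{2a_1}^{2a_1+r}\frac{dx}{x^2}=\frac{\rho}{2a_1}.
$$

Since $P-G\ge0$ has trace at most $r$, we have $G\le P\le G+rI\le G/(1-\rho)$. Hence $0\le G^{1/2}DG^{1/2}\le\rho I$, which implies $DGD\le\rho D$. Therefore $\operatorname{tr}(DGD)\le\rho^2/(2a_1)$.

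The same bound holds for $\tilde D$, with $\tilde\rho$ defined from $\delta$. By the Cauchy–Schwarz inequality, $\operatorname{tr}(DG\tilde D)\le\rho\tilde\rho/(2a_1)$. Equality holds at $p^*$, where $D=\frac{\rho}{2a_1}e_1e_1^\top$ and $\tilde D=\frac{\tilde\rho}{2a_1}e_1e_1^\top$. By (8), $p^*$ minimizes $\Phi$, and its value was computed in the proof of Corollary 1. ∎

## V. Conclusions

For a symmetric negative definite system matrix with a simple largest eigenvalue, and for small gains, uniqueness of the stable actuator-sensor pair can be proved without finding the other equilibria. At zero gains, each of them is destabilized by adding weight either to the slowest mode it already uses or to the slowest mode of the system. Compactness carries this to small gains.

For arbitrary positive gains we have shown that the same pair is globally optimal, but not that it is the only stable equilibrium. We have not treated the negative semidefinite case, which [1] mentions without proof.
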